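# A gain criterion for asynchronous alternating iterations, with application to the HSS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gbikpi-Benissan, Zou and Magoulès proved that asynchronous alternating iterations converge under arbitrary delays if $\rho(|Q|)<1$, where $Q$ collects the two relaxation operators. We replace this by a weaker explicit condition on the local iterations and on a matrix of gains between processes. The condition is sufficient for every partition and all block diagonal splittings. It is also necessary if the entries of a message can be delayed separately, or if the off-diagonal blocks of the system have rank at most one. For the diagonal HSS method on the 3D convection-diffusion test problem of these authors, partitioned into whole grid planes, asynchronous and synchronous iterations converge for exactly the same parameters, $\alpha>2.983\ldots$, whereas $\rho(|Q|)<1$ requires $\alpha>5.975\ldots$. We also give a criterion for a single-buffer implementation, for which $\rho(|Q|)<1$ is not sufficient.

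## 1 Introduction

Large linear systems
$$Ax=b,\qquad A\in\mathbb C^{n\times n}\text{ nonsingular},\quad b\in\mathbb C^n, \tag{1}$$
are often solved by alternating between two splittings. Given nonsingular matrices $M$ and $F$, one sweep reads
$$y^k=x^k+M^{-1}(b-Ax^k),\qquad x^{k+1}=y^k+F^{-1}(b-Ay^k). \tag{2}$$
Such schemes go back to Peaceman and Rachford [15]; see [3] for their general theory. The Hermitian and skew-Hermitian splitting (HSS) method takes $M=\alpha I+H$ and $F=\alpha I+S$, where $H$ and $S$ are the Hermitian and skew-Hermitian parts of $A$. It converges for all $\alpha>0$ when $H$ is positive definite [1].

Asynchronous iterations let each process compute with whatever data it has received. Their theory starts with Chazan and Miranker [9], whose necessity result was refined in [16]. Contraction conditions were developed in [2, 10], and two-stage methods were treated in [11]. Recent rate estimates for asynchronous Jacobi iterations tie the relaxation parameter to the delays [8].

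Gbikpi-Benissan, Zou and Magoulès [12] introduced an asynchronous form of (2) and proved its convergence under arbitrary delays if
$$\rho(|Q|)<1,\qquad Q:=\begin{bmatrix}0&T_M\\T_F&0\end{bmatrix},\quad T_M:=I-M^{-1}A,\quad T_F:=I-F^{-1}A. \tag{3}$$
This condition discards all cancellation, even within a process. In their convection-diffusion experiments, the best parameter is about half of the smallest one that (3) allows.

Here we take absolute values only after summarizing the local iteration of each process by its responses to incoming data. The resulting gain matrix has the form introduced by Khammash and Pearson [13] in robust control. Their necessity theorem concerns general norm-bounded causal perturbations, a much larger class than delays. For delays, small-gain tests are known as sufficient conditions [17], and as exact ones for positive systems [7]. Our sufficiency proof is a small-gain argument. Our necessity proof uses delays alone and allows complex coefficients. It combines the idea of storing old values for later use [9] with the additivity of the mean width of planar sets.

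The main result, Theorem 2, contains the theorem of [12]. It characterizes convergence when entries are delayed separately or when the off-diagonal blocks have rank at most one. Separation of variables, used for asynchronous Schwarz methods in [14], extends this characterization to slab partitions of the two test problems of [12]. For arbitrary couplings of higher rank, with messages delivered whole, we claim sufficiency only.

Section 2 collects the tools and recalls the scheme of [12]. Section 3 proves the criterion. Section 4 treats a single-buffer implementation and HSS with exact local solves. Section 5 analyzes the test problems, and Section 6 concludes.

## 2 Generalities

### 2.1 Nonnegative matrices and mean width

Absolute values and inequalities are entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho$ for the spectral radius, $e_j$ for the unit vectors and $\mathbf 1$ for the vector of ones.

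**Lemma 1** (see [4]). *Let $R\ge0$ be square.*

1. *$\rho(R)<1$ if and only if $Rw<w$ for some $w>0$.*
2. *There is a nonzero $u\ge0$ with $u^{\mathsf T}R=\rho(R)u^{\mathsf T}$.*
3. *If $Rv\ge v$ for some nonzero $v\ge0$, then $\rho(R)\ge1$.*

For a nonempty finite set $\mathcal S\subset\mathbb C$, half the mean width is
$$\operatorname{wd}(\mathcal S):=\frac1{2\pi}\int_0^{2\pi}\max_{\xi\in\mathcal S}\operatorname{Re}(e^{\mathrm i\varphi}\xi)\,d\varphi .$$
Sums of sets are Minkowski sums. The following properties are classical.

**Lemma 2.** *Let $\mathcal S,\mathcal S'\subset\mathbb C$ be nonempty and finite.*

1. *$\operatorname{wd}(\mathcal S+\mathcal S')=\operatorname{wd}(\mathcal S)+\operatorname{wd}(\mathcal S')$, and $\operatorname{wd}(c\mathcal S)=|c|\operatorname{wd}(\mathcal S)$ for $c\in\mathbb C$.*
2. *If every point of $\mathcal S$ is within $\varepsilon$ of $\mathcal S'$, then $\operatorname{wd}(\mathcal S)\le\operatorname{wd}(\mathcal S')+\varepsilon$.*
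3. *$|\xi-\xi'|/\pi\le\operatorname{wd}(\mathcal S)\le\max_{\zeta\in\mathcal S}|\zeta|$ for all $\xi,\xi'\in\mathcal S$.*

*Proof.* Maxima add over Minkowski sums, and a rotation only shifts $\varphi$. Item 2 and the upper bound hold for each $\varphi$. The lower bound is the value of $\operatorname{wd}(\{\xi,\xi'\})$. ∎

### 2.2 Asynchronous iterations

The unknowns are partitioned among $m$ processes, and $M$ and $F$ are block diagonal for this partition. Superscripts $(s)$ and $(s,q)$ denote block rows and blocks. Subtracting the solution of (1) from all iterates, we may assume $b=0$. The scheme of [12] is then
$$
y^{(s),k}=\sum_{q}T_M^{(s,q)}x^{(q),\delta_s(q,k)},\qquad
x^{(s),k+1}=\begin{cases}\sum_{q}T_F^{(s,q)}y^{(q),\delta_s(q,k)},&s\in\Omega_k,\\ x^{(s),k},&s\notin\Omega_k.\end{cases} \tag{4}
$$
In a *schedule*, each $s$ belongs to infinitely many $\Omega_k$, and the indices $\delta_s(q,k)\le k$ tend to infinity with $k$. A scheme is *convergent* if $x^k\to0$ for every $x^0$ and every schedule.

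**Theorem 1** (Gbikpi-Benissan, Zou and Magoulès [12]). *If $\rho(|Q|)<1$, then (4) is convergent.*

The proof in [12] passes through the weaker condition $\rho(\mathcal P)<1$, where
$$\mathcal P^{(s)}:=\sum_q\big|T_F^{(s,q)}T_M^{(q)}\big|.$$
Our criterion covers this condition too.

## 3 Asynchronous alternating iterations

### 3.1 Computational scheme

Write $A=A_0+E$, where $A_0$ is the block diagonal part of $A$. The matrix $Q$ acts on $z=(y,x)$, which has $2m$ blocks. It splits into a local part and a coupling part,
$$Q=L+K,\qquad L:=\begin{bmatrix}0&B\\C&0\end{bmatrix},\qquad K:=\begin{bmatrix}0&K_M\\K_F&0\end{bmatrix},$$
where
$$B:=I-M^{-1}A_0,\quad C:=I-F^{-1}A_0,\quad K_M:=-M^{-1}E,\quad K_F:=-F^{-1}E.$$

**Definition.** An *$x$-channel* is a pair $U_j\in\mathbb C^{2n\times d_j}$, $0\ne V_j\in\mathbb C^{d_j\times2n}$ with two properties:

- the nonzero columns of $V_j$ lie in one block $x^{(q)}$, called its *source*;
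- the nonzero rows of $U_j$ lie in blocks $y^{(s)}$ with $s\ne q$, whose processes *receive* the channel.

Exchanging $x$ and $y$ defines a *$y$-channel*. A *decomposition* is a finite family of channels, indexed by $j\ge1$, with $K=\sum_jU_jV_j$. It is *scalar* if all $d_j=1$. It is *simple* if no process receives two channels with the same source. If $\rho(L)<1$, its *gain matrix* is
$$G_{ij}:=\sum_{k=0}^\infty\|V_iL^kU_j\|.$$

The condition studied in this paper is
$$\rho(L)<1\quad\text{and}\quad\rho(G)<1. \tag{5}$$
Since $L$ does not couple different processes, each row of $G$ is computed from the data of one process, by a geometrically convergent series. Three decompositions will be used.

- The *entrywise* decomposition has $V_j=e_j^{\mathsf T}$ and $U_j=Ke_j$. It is scalar, and
$$G=\sum_{k=0}^\infty|L^kK|.$$
It is simple if each $A^{(s,q)}$, $s\ne q$, has at most one nonzero column.
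- If each $A^{(s,q)}$, $s\ne q$, has rank at most one, then factoring the nonzero blocks of $K$ gives a scalar and simple decomposition.
- In the *blockwise* decomposition, $V_j$ extracts one block of $z$ and $U_j=KV_j^{\mathsf T}$.

We now give each channel its own delay. With $z^k=(y^k,x^k)$, process $s$ evaluates its two blocks of
$$Lz^{\tau_s(0,k)}+\sum_jU_jV_jz^{\tau_s(j,k)}. \tag{6}$$
The block in the upper half defines $y^{(s),k}$ and involves only values of $x$. The block in the lower half defines $x^{(s),k+1}$ if $s\in\Omega_k$; otherwise $x^{(s)}$ is copied. The indices $\tau_s(j,k)\le k$ tend to infinity with $k$.

Scheme (4) is the special case where $\tau_s(0,k)=\delta_s(s,k)$ and all channels coming from process $q$ use $\delta_s(q,k)$. For the entrywise decomposition, (6) lets each entry of a message be delayed separately.

A schedule of (6) is *lockstep* if all processes update at every step, $\tau_s(0,k)=k$, and $\tau_s(j,k)=\tau(j,k)$ does not depend on $s$. In such a schedule only the communications are delayed.

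**Lemma 3.** *If the decomposition is simple and (4) is convergent, then (6) converges under every lockstep schedule.*

*Proof.* Let $(\tilde y^k,\tilde x^k)$ be a lockstep run. In (4), start from $\tilde x^0$ and update all processes at every step. If $s$ receives a channel $j$ with source $x^{(q)}$, set $\delta_s(q,2k)=2\tau(j,k)$. If it receives a channel $j$ with source $y^{(q)}$, set $\delta_s(q,2k+1)=2\tau(j,k)$. Simplicity makes these choices unambiguous. Set all other indices at steps $2k$ and $2k+1$ equal to $2k$. By induction, $y^{2k}=\tilde y^k$ and $x^{2k}=\tilde x^k$. ∎

### 3.2 Convergence conditions

Proposition 1 compares (5) with the conditions of [12]. Theorem 2 is the main result, and Corollaries 1 and 2 specialize it to entrywise delays.

**Proposition 1.**

1. *If $\rho(|Q|)<1$, then the entrywise decomposition satisfies (5), with $\rho(G)\le\rho(|Q|)$. Conversely, if all blocks have size one, then (5) for this decomposition implies $\rho(|Q|)<1$.*
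2. *If $\rho(\mathcal P)<1$, then some scalar decomposition satisfies (5).*

*Proof.* 1. Let $\rho(|Q|)<\gamma<1$, and take $w>0$ with $|Q|w\le\gamma w$. Since $|Q|=|L|+|K|$, we have $\rho(L)\le\rho(|L|)<1$ and $|K|w\le\gamma(I-|L|)w$. Hence
$$Gw\le(I-|L|)^{-1}|K|w\le\gamma w,$$
and $\rho(G)\le\gamma$.

For blocks of size one, each row of $L$ has at most one nonzero entry. Thus $|L^k|=|L|^k$ and $G=(I-|L|)^{-1}|K|$. Under (5),
$$(I-|Q|)^{-1}=(I-G)^{-1}(I-|L|)^{-1}\ge0.$$
The vector $w=(I-|Q|)^{-1}\mathbf1$ then satisfies $w>0$ and $|Q|w<w$.

2. Keep the entrywise $x$-channels. For each nonzero row of each block $K_F^{(s,q)}$, let $a_j$ be this row, padded with zeros to length $n$, and let $i(j)$ be its row index in $K_F$. Take the $y$-channel $V_j=(a_j,0)$, $U_j=(0,e_{i(j)})$.

Let $w>0$ satisfy $\mathcal Pw<w$. Within a block row, $B$ and $K_M$ have disjoint column supports, so
$$\mathcal Pw=|CB|w+|CK_M|w+\sum_jv_je_{i(j)},\qquad v_j:=|a_jB|w+|a_jK_M|w.$$
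Choose $v_j'>v_j$ so close to $v_j$ that $f:=|CK_M|w+\sum_jv_j'e_{i(j)}$ satisfies $|CB|w+f<w$. In particular, $\rho(L)^2=\rho(CB)<1$.

Let $W$ give the weights $w$ to the $x$-channels and $v'$ to the $y$-channels. The $x$-channel entries of $GW$ are bounded by
$$\sum_k|CB|^kf<w.$$
For the $y$-channel $j$, the terms with $k=0$ contribute $|a_jK_M|w$. By the bound just obtained, the other terms contribute at most $|a_jB|w$. The total is at most $v_j<v_j'$, so $GW<W$. ∎

To state a rate, give the blocks of $x^0$ *depth* zero. A newly computed block has depth one more than the least depth of the blocks it reads. Copying preserves depth.

**Theorem 2.** *Fix a decomposition.*

**(a)** *If (5) holds, then (6), and hence (4), is convergent. There are $c>0$ and $\theta\in(0,1)$, independent of the schedule, such that every block of depth $\nu$ has norm at most $c\,\theta^\nu\|x^0\|$.*

**(b)** *If the decomposition is scalar and (6) converges for every $x^0$ under every lockstep schedule, then (5) holds.*

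**(c)** *If the decomposition is scalar and simple, then (4) is convergent if and only if (5) holds.*

*Proof of (a).* Take $w>0$ with $Gw<w$. The matrix
$$G(\theta)_{ij}:=\sum_k\theta^{-k-1}\|V_iL^kU_j\|$$
depends continuously on $\theta>\rho(L)$. We can therefore fix $\theta\in(\rho(L),1)$ with $G(\theta)w<w$. Choose $c_0$ with $\|L^k\|\le c_0\theta^k$ for all $k$, and then $c_1$ with
$$c_0\|V_i\|\le c_1\big(w-G(\theta)w\big)_i\quad\text{for all }i.$$
Normalize $\|x^0\|\le1$, and regard blocks as vectors of $\mathbb C^{2n}$ by padding with zeros.

Let $v$ be a block value of depth $\nu$, and let $\Pi$ be the coordinate projector onto its block. Follow backwards the values that its process read from itself, until a block $v_\ell$ of $x^0$ is reached after $\ell\ge\nu$ half-steps. This gives
$$v=L^\ell v_\ell+\Pi\sum_{k<\ell}\sum_jL^kU_jV_jv_{k,j}. \tag{7}$$
Here $v_{k,j}$ is an earlier value of depth at least $\nu-k-1$, or zero if channel $j$ is not used at that half-step.

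We claim that $\|V_iv\|\le c_1w_i\theta^\nu$ for all $i$, by induction on the order of computation. If $V_i\Pi=0$, there is nothing to prove. Otherwise $V_i\Pi=V_i$, and (7) gives
$$\|V_iv\|\le c_0\|V_i\|\theta^\nu+c_1\theta^\nu\big(G(\theta)w\big)_i\le c_1w_i\theta^\nu.$$
The initial values are the case $\ell=0$. Using the claim in (7), we obtain
$$\|v\|\le\theta^\nu\Big(c_0+c_1\sum_{k,j}\theta^{-k-1}\|L^kU_j\|w_j\Big),$$
and the series converges.

Finally, depths tend to infinity. Suppose all values from some index on have depth at least $\nu$. Eventually only those values are read. After one further update of each process, all values have depth at least $\nu+1$.

*Proof of (b).* We build lockstep schedules from consecutive finite windows of steps, numbered $g=0,1,\dots$.

*Step 1: $\rho(L)<1$.* Suppose not. Then $\phi CB=\lambda\phi$ for a nonzero row vector $\phi$ and some $|\lambda|\ge1$. Choose $x^0$ with $\phi x^0=1$.

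Throughout each window, let every channel read the index at which that window starts. Within the window, $x^{k+1}=CBx^k+f$ for a fixed $f$. Hence $\xi=\phi x^k$ follows the map $\xi\mapsto\lambda\xi+\phi f$. An orbit of this map is unbounded, constant, or a rotation about the fixed point. In the last two cases it returns arbitrarily close to its starting point.

We can thus give window $g$ a positive length over which $|\xi|$ decreases by at most $2^{-g-2}$. Then $|\phi x^k|\ge1/2$ at the start of every window, contradicting convergence.

*Step 2: the initial window.* Suppose now that $\rho(L)<1$ and $\rho(G)\ge1$. Take a nonzero $u\ge0$ with $u^{\mathsf T}G=\rho(G)u^{\mathsf T}$. For any schedule, put
$$\mathcal S_j^g:=\{V_jz^k:\ k\text{ in window }g\},\qquad p_j^g:=\operatorname{wd}(\mathcal S_j^g).$$
Window $0$ is run synchronously.

There are a channel $i$ with $u_i>0$ and an $x^0$ with $V_iz^0\ne0$. This is clear if the support of $u$ contains an $x$-channel. Otherwise, the eigenvector equation gives $y$-channels $i,j$ in this support with $G_{ij}>0$. Since $V_iU_j=0$, we have $V_iL\ne0$. The rows $V_iL$ and $V_iK$ have disjoint supports, so $V_iQ\ne0$. Therefore $V_iz^0=V_iQ(0,x^0)$ is nonzero for a suitable $x^0$.

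The synchronous run tends to zero by hypothesis. If window $0$ is long enough, $\mathcal S_i^0$ thus has two distinct points, and $u^{\mathsf T}p^0>0$.

*Step 3: the following windows.* Window $g+1$ will read only values from window $g$. Number the half-steps by $\hat z^{2k}:=(0,x^k)$ and $\hat z^{2k+1}:=(y^k,0)$. Then
$$\hat z^{t+1}=L\hat z^t+\sum_jU_j\xi_j^t.$$
The $x$-channels are used for even $t$, and the $y$-channels for odd $t$. For a channel in use, $\xi_j^t$ can be chosen freely in $\mathcal S_j^g$. For the others, $\xi_j^t=0$.

Since $\rho(L)<1$, all states in window $g+1$ are bounded by a constant $c_g$. This constant depends on neither the length of the window nor the choices made in it. For every $\ell$ such that the last $\ell$ half-steps lie in the window,
$$V_i\hat z^t=V_iL^\ell\hat z^{t-\ell}+\sum_{k<\ell}\sum_j(V_iL^kU_j)\,\xi_j^{t-1-k}. \tag{8}$$
Take $t$ even if $i$ is an $x$-channel, and odd otherwise. Then $V_iL^kU_j=0$ whenever channel $j$ is not in use at half-step $t-1-k$. Consequently, the last $\ell$ half-steps can make the double sum in (8) equal to any prescribed point of the finite set
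$$\sum_{k<\ell}\sum_j(V_iL^kU_j)\,\mathcal S_j^g .$$

Let window $g+1$ realize all these points, for all $i$, one after another, and end it with one additional step. Every such point is then within $c_g\|V_iL^\ell\|$ of $\mathcal S_i^{g+1}$. By Lemma 2,
$$p_i^{g+1}\ge\sum_j\sum_{k<\ell}|V_iL^kU_j|\,p_j^g-c_g\|V_iL^\ell\|.$$
As $\ell\to\infty$, the right side tends to $(Gp^g)_i$. We may therefore choose $\ell$ so that
$$u^{\mathsf T}p^{g+1}\ge u^{\mathsf T}p^g-2^{-g-2}u^{\mathsf T}p^0.$$

This defines a lockstep schedule with $u^{\mathsf T}p^g\ge u^{\mathsf T}p^0/2>0$ for all $g$. By Lemma 2, $z^k$ does not tend to zero. Since $x^k\to0$ would imply $y^k\to0$, the run does not converge. This contradiction proves (b).

*Proof of (c).* Combine (a), (b) and Lemma 3. ∎

**Corollary 1.** *With entrywise delays, the iteration is convergent if and only if*
$$\rho(L)<1\quad\text{and}\quad\rho\Big(\sum_{k=0}^\infty|L^kK|\Big)<1.$$
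*If all blocks have size one, (4) is convergent if and only if $\rho(|Q|)<1$.*

*Proof.* Apply Theorem 2 and Proposition 1 to the entrywise decomposition. ∎

For the entrywise decomposition, write
$$G=\begin{bmatrix}G_{yy}&G_{yx}\\G_{xy}&G_{xx}\end{bmatrix},\qquad G_y:=G_{yy}+G_{yx},\qquad G_x:=G_{xy}+G_{xx}. \tag{9}$$
We have $(I-L)(v,v)=(M^{-1}A_0v,F^{-1}A_0v)$. If $\rho(L)<1$, it follows that $A_0$ is nonsingular and that
$$\sum_kL^kK\,(v,v)=(Jv,Jv),\qquad J:=-A_0^{-1}E. \tag{10}$$
In particular, $G_y\ge|J|$ and $G_x\ge|J|$.

**Corollary 2.** *With entrywise delays, some block diagonal pair $(M,F)$ gives a convergent iteration if and only if $A_0$ is nonsingular and $\rho(|J|)<1$.*

*Proof.* If $G(w_y,w_x)<(w_y,w_x)$ with positive weights, then $w=\min(w_y,w_x)$ satisfies $|J|w<w$. Conversely, $M=F=A_0$ gives $L=0$ and $\rho(G)=\rho(|J|)$. ∎

**Remark.** For one process, (5) is the synchronous convergence condition. For $n$ processes, it is (3), and Corollary 2 then says that $A$ must be an $\mathsf H$-matrix. The improvement over Theorem 1 therefore comes from the blocks. The schedules constructed in Theorem 2(b) may have unbounded delays and deliver messages out of order.

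## 4 Implementation aspects

Algorithm 3 of [12] stores received data in a single vector. Either half-step may thus read a value produced by either half-step of another process, which (4) does not allow.

Call a decomposition *paired* if it comes from a sum $E=\sum_j\tilde U_j\tilde V_j$ in which each term gives one $x$-channel and one $y$-channel:
$$(U,V)=\big((-M^{-1}\tilde U_j,0),\,(0,\tilde V_j)\big),\qquad (U,V)=\big((0,-F^{-1}\tilde U_j),\,(\tilde V_j,0)\big).$$
The entrywise and blockwise decompositions are paired, and (9) makes sense for every paired decomposition.

The *single-buffer scheme* is (6), except that each channel may apply $\tilde V_j$ to a previously computed value of either $x$ or $y$. The indices read must still tend to infinity.

**Theorem 3.** *For a paired decomposition, the single-buffer scheme is convergent if*
$$\rho(L)<1\quad\text{and}\quad G_yw<w,\ \ G_xw<w\ \text{ for some }w>0. \tag{11}$$
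*If the decomposition is also scalar, (11) is necessary.*

*Proof.* Use the weights $(w,w)$ in the proof of Theorem 2(a). The inductive bound is then the same for both kinds of values, so that proof applies unchanged.

For necessity, Theorem 2(b) gives $\rho(L)<1$. Let $R$ range over the finitely many matrices in which each row is the corresponding row of $G_x$ or $G_y$.

Suppose that $\rho(R)\ge1$ for one of them, and let $u\ge0$ be a left Perron vector of $R$. Repeat Steps 2 and 3 with $\mathcal S_j^g$ containing both $\tilde V_jx^k$ and $\tilde V_jy^k$. Choosing $\tilde V_ix^0\ne0$ for some $i$ with $u_i>0$ gives $u^{\mathsf T}p^0>0$. Up to an arbitrarily small error, $p^{g+1}$ now dominates both $G_xp^g$ and $G_yp^g$, and hence $Rp^g$. As before, the run does not converge. So $\rho(R)<1$ for all $R$.

We finish with a standard row-exchange argument (cf. [6]). Choose $R$ to maximize the sum of the entries of $w:=(I-R)^{-1}\mathbf1$. Suppose that exchanging one row gives $R'$ with $R'w\ge Rw$ and $R'w\ne Rw$. Then
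$$(I-R')^{-1}\mathbf1-w=(I-R')^{-1}(R'-R)w$$
is nonnegative and nonzero, contradicting maximality. Thus $G_xw$ and $G_yw$ are both at most $Rw=w-\mathbf1$. ∎

**Remark.** Condition (3) is not sufficient for the single-buffer scheme. Take two processes and
$$A=\begin{bmatrix}1&-1/3\\-1/3&1\end{bmatrix},\qquad M=I,\qquad F=\tfrac25I.$$
Then $\rho(|Q|)^2=7/9$. Let the first half-step read the other process's $x^{k-1}$, with $x^{-1}:=x^0$, and let the second read its $x^k$. Starting from $x^0=(1,-1)$, we get $x^k=\xi_k(1,-1)$ with
$$\xi_{k+1}=-\tfrac56\xi_k+\tfrac12\xi_{k-1},\qquad \xi_{-1}=\xi_0=1.$$
One characteristic root is less than $-1$ and the other differs from $1$, so $\xi_k$ is unbounded.

The next result concerns HSS with exact solves inside each process. Its hypothesis does not restrict the local skew-Hermitian parts.

**Corollary 3.** *Let $H_s$ and $S_s$ be the Hermitian and skew-Hermitian parts of $A^{(s,s)}$, and let the spectrum of $H_s$ lie in $[\lambda_s,\Lambda_s]\subset(0,\infty)$. For $\alpha_s>0$, set*
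$$M^{(s)}=\alpha_sI+H_s,\qquad F^{(s)}=\alpha_sI+S_s,\qquad\beta_s:=\min\{\lambda_s,\alpha_s^2/\Lambda_s\}.$$
*Suppose that some $w>0$ satisfies $\sum_{q\ne s}\|A^{(s,q)}\|w_q<\beta_sw_s$ for all $s$. Then (4) and the blockwise single-buffer scheme are convergent.*

*Proof.* Work on one process and drop its index. As in [1], the matrix $Y:=(\alpha I-S)F^{-1}$ is unitary. Since the spectrum of $H$ lies in $[\beta,\alpha^2/\beta]$, the matrix $X:=(\alpha I-H)M^{-1}$ satisfies
$$\|X\|\le\sigma:=\frac{\alpha-\beta}{\alpha+\beta}<1.$$
We have $BF^{-1}=M^{-1}Y$ and $CM^{-1}=F^{-1}X$. Hence $CB=F^{-1}XYF$, and $\rho(L)<1$.

Up to sign and the right factor $A^{(s,q)}$, the terms $V_iL^kU_j$ are $M^{-1}(YX)^k$ and $M^{-1}(YX)^kY$ at the block $y^{(s)}$. At the block $x^{(s)}$ they are $F^{-1}(XY)^k$ and $F^{-1}(XY)^kX$. Now $\|M^{-1}\|\le1/(\alpha+\beta)$ and $\|F^{-1}\|\le1/\alpha$. The two sums of norms are therefore at most
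$$\frac{2}{(\alpha+\beta)(1-\sigma)}=\frac1\beta\qquad\text{and}\qquad\frac{1+\sigma}{\alpha(1-\sigma)}=\frac1\beta.$$
So the $(s,q)$ entries of $G_y$ and $G_x$ are at most $\|A^{(s,q)}\|/\beta_s$ for $q\ne s$, and their diagonals vanish. This proves (11). The schedules of (4) are among those of the single-buffer scheme. ∎

## 5 Application to the test problems

### 5.1 Problems and overall settings

We consider the two problems of [12] on a uniform grid of width $h\le1/3$, with Dirichlet conditions and the usual scaling by $h^2$. As in [12], $M$ and $F$ are the diagonals of $\alpha I+H$ and $\alpha I+S$, with $\alpha>0$. For both problems they are multiples of the identity. Each process owns a *slab*, that is, consecutive whole grid layers orthogonal to the first axis.

**Lemma 4.** *Let $A=A_1\otimes I+I\otimes A_2$ with $A_2$ diagonalizable, and let $M$ and $F$ be multiples of the identity. Suppose the partition is induced by one of the index set of $A_1$. Then (4) is convergent for $A$ if and only if it is convergent for $A_1+\lambda I$ for every eigenvalue $\lambda$ of $A_2$. The same holds for the blockwise single-buffer scheme.*

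*Proof.* Diagonalizing $A_2$ changes the basis within each block. It turns a run into independent runs for the matrices $A_1+\lambda I$, with a common schedule and arbitrary initial vectors. ∎

The matrices $A_1+\lambda I$ will be called *modes*. For both test problems they are tridiagonal. Their entrywise decompositions are therefore simple, and Theorem 2(c) decides the convergence of (4).

### 5.2 Results on the convection-diffusion problem

Discretize $-\Delta u+c\cdot\nabla u$ on $[0,1]^D$, $D\ge2$, by centered differences. Let $c$ be constant and put $P_i=c_ih/2$. Then
$$A=2D\,I-N,\qquad M=(\alpha+2D)I,\qquad F=\alpha I,$$
where $N$ is the Kronecker sum of the matrices $N_i=\operatorname{tridiag}(1+P_i,0,1-P_i)$.

If $|P_i|<1$, then $N_i$ is diagonally similar to $\gamma_i\operatorname{tridiag}(1,0,1)$, where $\gamma_i=\sqrt{1-P_i^2}$. Its spectrum is real and symmetric about zero, with radius $r_i=2\gamma_i\cos\pi h$. Put $r=\sum_ir_i<2D$.

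**Theorem 4.** *Let $|P_i|<1$ for all $i$, and let the partition consist of slabs.*

**(a)** *Condition (3) holds if and only if $\alpha>\sqrt{r(r+2D)/2}$. The synchronous method is not convergent for $\alpha\le r/2$.*

**(b)** *Scheme (4) is convergent for all $\alpha\ge D$ if $D\ge3$, or if $D=2$ and every slab has at least two layers.*

**(c)** *If $D=3$ and $r_1=r_2=r_3\ge7/4$, then (4) is convergent if and only if the synchronous method is, namely for $\alpha>r/2$.*

**(d)** *If $D=3$, the blockwise single-buffer scheme is convergent for all $\alpha\ge11/3$.*

*Proof.* Put $\kappa:=\alpha(\alpha+2D)=(\alpha+D)^2-D^2$.

(a) Since $N\ge0$,
$$\rho(|Q|)^2=(|\alpha-2D|+r)(\alpha+r)/\kappa.$$
This is less than one for $\alpha\ge2D$. For $\alpha<2D$, it is less than one exactly when $2\alpha^2>r(r+2D)$.

The eigenvalue $-r$ of $N$ gives the eigenvalue $((r+D-\alpha)^2-D^2)/\kappa$ of $T_FT_M$. It is at least one for $\alpha\le r/2$.

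(b), (c) Apply Lemma 4, and symmetrize $N_1$ by a diagonal similarity. The modes are $(2D-t)I-N_1$, with $t$ real and $|t|\le r-r_1$. Setting $\sigma:=\alpha-D+t$, a mode has
$$T_F=\frac{(\sigma-D)I+N_1}{\alpha},\qquad T_M=\frac{(\sigma+D)I+N_1}{\alpha+2D}.$$
Its matrix $Q_t$ therefore satisfies
$$\kappa\,\rho(|Q_t|)^2=\begin{cases}(|\sigma|+r_1)^2-D^2,&|\sigma|\ge D,\\ (D+r_1)^2-\sigma^2,&|\sigma|<D.\end{cases}$$
If $\alpha>r/2$, then $|\sigma|+r_1\le|\alpha-D|+r<\alpha+D$. By Proposition 1 and Theorem 2, all modes with $|\sigma|\ge D$ are then convergent. The remaining modes are convergent if $(D+r_1)^2<\kappa$.

For $\alpha\ge D\ge3$, this inequality follows from $(D+2)^2<3D^2\le\kappa$.

In case (c), $\alpha>r/2=3r_1/2$ gives
$$\kappa-(3+r_1)^2>\tfrac54r_1^2+3r_1-9>0\qquad\text{for }r_1\ge7/4.$$
Together with (a), this proves (c).

It remains to treat $D=2$, $\alpha\ge2$ and $|\sigma|<2$. Here $\kappa\ge12$. We bound the row sums of $\kappa\mathcal P$ for the mode, writing $\gamma=\gamma_1\in(0,1]$.

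If a layer has both neighbors in its own slab, the nonzero entries of its row are bounded by $|\sigma^2-4+2\gamma^2|$, twice $2|\sigma|\gamma$, and twice $\gamma^2$. The row sum is at most
$$|\sigma^2-4+2\gamma^2|+4|\sigma|+2<12.$$

Otherwise the layer has exactly one neighbor in its slab. Its own slab contributes at most
$$|\sigma^2-4+\gamma^2|+2|\sigma|\gamma+\gamma^2+(2-\sigma)\gamma,$$
and the adjacent slab contributes at most $\gamma(\sigma+2+2\gamma)$. The row sum is at most
$$|\sigma^2-4+\gamma^2|+2|\sigma|+7<12.$$

Both strict bounds follow by distinguishing the sign of the first term and using $|\sigma|<2$ and $0<\gamma\le1$. Hence $\rho(\mathcal P)<1$, and Proposition 1(2) and Theorem 2 apply.

(d) Every run on slabs is also a run with one layer per process. We may therefore use blocks of size one in each mode. Put $v:=\alpha+t$, so that $|v-\alpha|\le4$. We first show that
$$(|v|+2)\,|v-6|\le(\alpha+6)(\alpha-2). \tag{12}$$
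For $v\ge6$, this follows from $v\le\alpha+4$. For $-1/3\le v\le6$, the left side is at most $16$, while the right side is at least $145/9$.

Inequality (12) is equivalent to
$$\kappa-|v||v-6|\ge2(|v-6|+\alpha+6).$$
In particular, $\rho(L)^2=|v||v-6|/\kappa<1$. Summing the geometric series gives
$$G_x=\frac{|v-6|+\alpha+6}{\kappa-|v||v-6|}\,N_1,\qquad G_y=\frac{|v|+\alpha}{\kappa-|v||v-6|}\,N_1.$$
Thus $G_y\le G_x\le N_1/2$. Since $r_1<2$, the Perron vector of $N_1$ satisfies (11). ∎

For fixed $c$, we have $r\to2D$ as $h\to0$. The threshold of (3) then tends to $2D$. The bound $D$ in (b) is the best mesh-independent one, even for the synchronous method.

**Remark.** The problem in [12] has $D=3$, $h=1/101$ and $c_i=20$, so $r=5.9676\ldots$ and (c) applies. On every slab partition, (4) is convergent exactly for $\alpha>2.983\ldots$, while (3) requires $\alpha>5.975\ldots$.

The weaker condition $\rho(\mathcal P)<1$, applied to $A$ itself, also fails at $\alpha=3$. Indeed, the diagonal entries of $N^2$ are at most $6$, so
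$$\mathcal P\ge|T_FT_M|=|N^2-9I|/27\ge(N^2-3I)/27.$$
The Perron vector of $N$ then gives $\rho(\mathcal P)\ge(r^2-3)/27>1$.

The experiments in [12] converge for $\alpha=3,4,5,6$ and diverge for $\alpha\le2$, which agrees with our threshold. Those runs use a single buffer and an unspecified partition, so Theorem 4 is not a statement about them.

**Remark.** Corollary 3 covers strong convection. Take $D=3$, one plane per process and exact local solves. The spectrum of $H_s$ lies in $(2,10)$, and the matrix of coupling norms has spectral radius $2\sqrt{|1-P_1^2|}\cos\pi h$. Both schemes are therefore convergent for $\alpha\ge\sqrt{20}$ and $|P_1|\le\sqrt2$, whatever the values of $P_2$ and $P_3$. For large $P_2$ or $P_3$, the matrix $A$ is not an $\mathsf H$-matrix.

### 5.3 Results on the structural dynamics problem

The second problem of [12] has
$$A=(1+\mathrm i\mu)\Delta_h+h^2(-\pi^2+10\pi\mathrm i)I,\qquad\mu=0.02,$$
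where $\Delta_h$ is the five-point matrix with diagonal $4$. Thus
$$M=(\alpha+4-\pi^2h^2)I,\qquad F=\big(\alpha+\mathrm i(4\mu+10\pi h^2)\big)I.$$
For small $h$, the eigenvalues of $A$ lie in a fixed bounded sector of half-angle less than $\pi/2$. The synchronous method therefore converges for all sufficiently large $\alpha$, independently of $h$. The necessity part of Theorem 2 shows that the asynchronous method behaves differently.

**Proposition 2.** *For every $\alpha>0$ there are $h_0>0$ and $\ell_0$ with the following property. If $h\le h_0$ and two adjacent slabs each have at least $\ell_0$ layers, then (4) is not convergent.*

*Proof.* The lowest mode is $(1+\mathrm i\mu)(\operatorname{tridiag}(-1,2,-1)+\varepsilon I)$, where
$$\varepsilon=4\sin^2(\pi h/2)+h^2\frac{-\pi^2+10\pi\mathrm i}{1+\mathrm i\mu}.$$
We have $\varepsilon=O(h^2)$, and $\operatorname{Re}\varepsilon>0$ for small $h$. By Lemma 4 and Theorem 2(c), it suffices to show that (5) fails for this mode. Assume $\rho(L)<1$.

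Let $a$ and $a'$ be the adjacent layers on the two sides of the interface. Let the slab containing $a$ have $\ell$ layers, and put $\Delta:=\operatorname{tridiag}(-1,2,-1)$, of order $\ell$. Then
$$J_{aa'}=e_1^{\mathsf T}(\Delta+\varepsilon I)^{-1}e_1.$$
The entries of $\Delta^{-1}e_1$ are $1-j/(\ell+1)$. Since $\operatorname{Re}\varepsilon>0$, an eigenvector expansion gives
$$\Big|J_{aa'}-\frac{\ell}{\ell+1}\Big|\le|\varepsilon|\,\|\Delta^{-1}e_1\|^2\le|\varepsilon|\ell=O(h).$$
Hence $J_{aa'}=1+o(1)$ as $h_0\to0$ and $\ell_0\to\infty$.

By (10), $(G_y)_{aa'}$ is the sum of the moduli of a series whose sum is $J_{aa'}$. The first term of this series is $(K_M)_{aa'}$, which tends to
$$\vartheta:=\frac{1+\mathrm i\mu}{\alpha+4}.$$
Since $\vartheta$ is not real, $|\vartheta|+|1-\vartheta|=1+2\eta$ for some $\eta>0$. Therefore
$$(G_y)_{aa'}\ge1+2\eta-o(1),\qquad(G_x)_{aa'}\ge1-o(1).$$
Moreover, $(G_{xy})_{aa'}\ge|(K_F)_{aa'}|$, which has a positive limit. The same bounds hold with $a$ and $a'$ exchanged.

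Let $v$ equal $1+\eta$ at $y_a$ and $y_{a'}$, equal $1$ at $x_a$ and $x_{a'}$, and vanish elsewhere. For small $h_0$ and large $\ell_0$,
$$(Gv)_{y_a}\ge(G_y)_{aa'}\ge1+\eta,\qquad (Gv)_{x_a}\ge(G_x)_{aa'}+\eta\,(G_{xy})_{aa'}\ge1,$$
and likewise at $a'$. Thus $Gv\ge v$, and $\rho(G)\ge1$ by Lemma 1. ∎

This result concerns the worst schedule on fine meshes. It does not contradict the convergent runs reported in [12].

## 6 Conclusion

The gain condition (5) contains the earlier convergence conditions for asynchronous alternating iterations. It is necessary and sufficient for entrywise delays and for couplings of rank at most one, and (11) is its counterpart for a single buffer. On slab partitions, delays leave the admissible HSS parameters of the 3D convection-diffusion test problem unchanged, while they can destroy convergence for the structural dynamics problem on fine meshes. Exact conditions for general couplings of higher rank, and for messages delivered in order, are not addressed here.
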